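\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\Gen}{\mathscr{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An Elementary Derivation of the Quasi-Stationary Distribution\\ of the Shiryaev Martingale on a Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulae of Polunchenko, Mart\'{i}nez and San Mart\'{i}n for the quasi-stationary distribution of the Shiryaev martingale on $[A,+\infty)$ with killing at $A$. The proof covers every $A>0$ and includes the convergence of the conditioned law from every fixed starting point above $A$. It uses neither spectral theory nor a general theorem on quasi-stationarity.
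\end{abstract}

\section{Introduction and problem formulation}
\label{sec:intro}

The subject of this note is the diffusion
\begin{equation}\label{eq:sde}
dX_t=dt+X_t\,dB_t,\qquad X_0=x_0\ge0,
\end{equation}
driven by a standard Brownian motion $(B_t)_{t\ge0}$. It originates in Shiryaev's work~\cite{Shiryaev} on quickest change-point detection, and it is called the Shiryaev martingale because $X_t-t$ is a martingale. The solution of~\eqref{eq:sde} is the exponential functional
\begin{equation}\label{eq:explicit}
X_t=e^{B_t-t/2}\left(x_0+\int_0^t e^{-B_s+s/2}\,ds\right).
\end{equation}
Functionals of this type also occur in the physics of disordered systems~\cite{MC} and in the pricing of Asian options~\cite{Linetsky04}.

Fix $A>0$ and $x_0>A$, and kill the process at the time $S_A\triangleq\inf\{t\ge0\colon X_t=A\}$. The problem is to show that the quasi-stationary distribution, or Yaglom limit,
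\begin{equation}\label{eq:QSD}
Q_A(x)\triangleq\lim_{t\to+\infty}\Pr(X_t\le x\mid S_A>t),
\qquad
q_A(x)\triangleq\frac{d}{dx}Q_A(x),
\end{equation}
exists, and to compute it. The question was raised in~\cite[Section~7.8.2]{CMS}. Polunchenko, Mart\'{i}nez and San Mart\'{i}n~\cite[Theorems~3.2 and~3.3]{PMS} answered it in terms of Whittaker functions, with one formula below a threshold $A^*\approx1.265857361$ and another from $A^*$ on. The analogous problem on $[0,A]$ had been solved in~\cite{Polunchenko}.

The proof in~\cite{PMS} is the only earlier one known to us. For the existence of the limit and its link with the bottom of the spectrum, it relies on the general theory of killed diffusions, which Mandl~\cite{Mandl} founded on the spectral theorem; see~\cite{CMS,KS} for later developments. It then uses a spectral classification of singular Sturm--Liouville operators~\cite{Linetsky07}, results on the zeros of Whittaker functions~\cite{Buchholz}, and two tabulated integrals.

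We prove the same two theorems without these tools. We take for granted only basic stochastic calculus, elementary facts about linear differential equations, and the handbook formulae~\eqref{eq:whittaker}--\eqref{eq:wronskian}. The equation for the killing rate is settled by inspecting the coefficients of a power series. Starting from the tail of the distribution, rather than its density, leaves no integral to evaluate. The main saving is in the proof of convergence. A Poisson equation expresses the error as a time derivative, and the Cauchy--Schwarz inequality shows that this derivative is negligible. This argument is the same below, at, and above $A^*$, and it needs no tightness estimate.

Several ingredients have a history. The use of log-convexity and polarization to obtain ratio limits for symmetric heat kernels is found in Davies~\cite{Davies}; see also~\cite[Section~2]{Pinchover}. Comparing two laws through a Poisson equation is the generator form of Stein's method~\cite{Barbour}. Yamato~\cite[Theorem~1.1]{Yamato} also deduces convergence of conditioned laws from a ratio limit in time, which is there a hypothesis, by a compactness and uniqueness argument. The substitution $z=2/x$ is the one in~\cite{Polunchenko,PMS}. The relation~\eqref{eq:system} between the tail and the eigenfunction is known for general diffusions~\cite[Section~2.2]{Yamato}, and Li and Polunchenko~\cite{LP} observed, on $[0,A]$, that a Whittaker recurrence turns the distribution function into the density.

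\section{Preliminaries}
\label{sec:prelim}

From now on $A>0$ is fixed, and $\EV_x$ denotes expectation when $X_0=x$. The generator $\Gen$ and the speed density $\m$ of the process are
\begin{equation}\label{eq:generator}
\Gen g\triangleq\frac{x^2}{2}\,g''+g',
\qquad
\m(x)\triangleq\frac{2}{x^2}\,e^{-2/x},
\qquad\text{so that}\qquad
\m\,\Gen g=\big(e^{-2/x}g'\big)'.
\end{equation}
For Borel functions on $[A,+\infty)$ put
\[
P_tf(x)\triangleq\EV_x[f(X_t);\,S_A>t],
\qquad
\ip{h}{f}\triangleq\int_A^{+\infty}h(x)f(x)\,\m(x)\,dx,
\]
and let $\|\cdot\|_p$ be the norm of $L^p([A,+\infty),\m)$. Note that $\ip{1}{1}=1-e^{-2/A}<1$. We need three standard properties of the semigroup $(P_t)$, and we recall why they hold.

\emph{Monotonicity.} If $f$ is nonnegative and nondecreasing, then so is $P_tf$. Indeed, by~\eqref{eq:explicit}, raising the starting point raises the whole path.

\emph{Symmetry.} For nonnegative $f$ and $h$, and hence also for bounded ones, $\ip{h}{P_tf}=\ip{P_th}{f}$. To see this, put $U(y)\triangleq-e^{-y}-y/2$ and $V\triangleq(U''+U'^2)/2$. The process $\log X_t$ has unit diffusion coefficient and drift $U'$, which is bounded on $[\log A,+\infty)$. Also, $\m(e^y)e^y=2e^{2U(y)}$. Girsanov's theorem and It\^{o}'s formula give, with $\beta_s\triangleq y+B_s$,
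\[
\ip{h}{P_tf}=2\int_{\mathbb{R}}\EV\Big[h(e^{\beta_0})f(e^{\beta_t})\,e^{U(\beta_0)+U(\beta_t)-\int_0^tV(\beta_s)\,ds};\ \min_{s\le t}\beta_s>\log A\Big]\,dy.
\]
Brownian motion started from Lebesgue measure is invariant under the reversal $s\mapsto t-s$, and this reversal exchanges $f$ and $h$.

\emph{Dynkin's formula.} Let $\lambda\in\mathbb{R}$ and $g\in C^2([A,+\infty))$. If $g(A)=0$, and both $g'$ and $(\Gen+\lambda)g$ are bounded, then
\begin{equation}\label{eq:dynkin}
e^{\lambda t}P_tg=g+\int_0^te^{\lambda s}P_s(\Gen+\lambda)g\,ds.
\end{equation}
This is It\^{o}'s formula for $e^{\lambda t}g(X_t)$ stopped at $S_A$. The stochastic integral has mean zero because $g'$ is bounded and $\EV_x\int_0^tX_s^2\,ds<+\infty$.

We also recall the basic formulae for the Whittaker functions; see~\cite[Sections~13.14 and~13.15]{NIST}. For $b\ge0$ and $z>0$, the functions $M_{\kappa,b}$ and $W_{\kappa,b}$ solve
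\begin{equation}\label{eq:whittaker}
w''(z)+\left\{-\frac14+\frac{\kappa}{z}+\frac{1/4-b^2}{z^2}\right\}w(z)=0.
\end{equation}
With $(c)_n\triangleq c(c+1)\cdots(c+n-1)$, the first is defined by
\begin{equation}\label{eq:series}
M_{\kappa,b}(z)=e^{-z/2}z^{b+1/2}\sum_{n\ge0}\frac{(b-\kappa+1/2)_n}{(2b+1)_n}\,\frac{z^n}{n!}.
\end{equation}
They satisfy the recurrences
\begin{equation}\label{eq:recurrence}
z\big(M_{0,b}'-\tfrac12M_{0,b}\big)=\big(b+\tfrac12\big)M_{1,b},
\qquad
z\big(W_{0,b}'-\tfrac12W_{0,b}\big)=-W_{1,b},
\end{equation}
and
\begin{equation}\label{eq:wronskian}
M_{0,0}'W_{0,0}-M_{0,0}W_{0,0}'=\frac{1}{\sqrt\pi},
\qquad
W_{0,0}(z)\sim\sqrt{\frac{z}{\pi}}\,\log\frac1z\quad\text{as }z\to0+.
\end{equation}

\section{The quasi-stationary distribution formulae}
\label{sec:main}

We first select a rate $\lambda_A$ and write down a candidate distribution. We then show that the conditioned law converges to it. For $\lambda\in(0,1/8]$ let $\xi(\lambda)\triangleq\sqrt{1-8\lambda}$, and consider the equation
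\begin{equation}\label{eq:root}
M_{1,\xi(\lambda)/2}(2/A)=0.
\end{equation}

\begin{lemma}\label{lem:root}
There is a unique $A^*>0$ with $M_{1,0}(2/A^*)=0$. In the interval $(0,1/8]$, equation~\eqref{eq:root} has exactly one solution if $A\le A^*$ and none if $A>A^*$. The solution is $1/8$ if and only if $A=A^*$. Let $\lambda_A$ be this solution if $A\le A^*$, and let $\lambda_A\triangleq1/8$ otherwise. Then
\begin{equation}\label{eq:Mpositive}
M_{1,\xi(\lambda)/2}(z)>0\qquad\text{for }0<z<2/A\text{ and }0<\lambda\le\lambda_A.
\end{equation}
\end{lemma}

\begin{proof}
The parameter $a\triangleq(1-\xi(\lambda))/2$ increases from $0$ to $1/2$ as $\lambda$ increases from $0$ to $1/8$. By~\eqref{eq:series}, $M_{1,\xi(\lambda)/2}(z)=e^{-z/2}z^{1-a}\{1-F(a,z)\}$, where
\[
F(a,z)\triangleq\sum_{n\ge1}\frac{z^n}{n!}\,\frac{a}{n+1-2a}\prod_{k=1}^{n-1}\frac{k-a}{k+1-2a}.
\]
For $a\in[0,1/2]$, each factor
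\[
\frac{k-a}{k+1-2a}=\frac12+\frac{k-1}{2(k+1-2a)}
\]
lies in $[1/2,1]$ and is nondecreasing in $a$. So $F$ is continuous, and it is strictly increasing in each variable when the other is positive. Since $F(1/2,\cdot)$ runs from $0$ to $+\infty$, there is a unique $A^*$ with $F(1/2,2/A^*)=1$. The function $F(\cdot,2/A)$ runs from $0$ to $F(1/2,2/A)$, and this last value is greater than, equal to, or less than $1$ according as $A<A^*$, $A=A^*$, or $A>A^*$. This counts the solutions. Finally, $\lambda\le\lambda_A$ implies $F(a,2/A)\le1$, which gives~\eqref{eq:Mpositive}.
\end{proof}

Write $\lambda\triangleq\lambda_A$ and $b\triangleq\xi(\lambda)/2$, so that $1/4-b^2=2\lambda$. Our candidate for the tail $1-Q_A(x)$, $x\ge A$, is $T(x)\triangleq e^{-1/x}w(2/x)$, where
\begin{equation}\label{eq:w}
w(z)\triangleq
\begin{cases}
e^{1/A}\,M_{0,b}(z)\big/M_{0,b}(2/A),&\text{if }A<A^*;\\[2mm]
\dfrac{\sqrt\pi A}{4}\,e^{1/A}\big\{M_{1,0}(2/A)\,W_{0,0}(z)+2\,W_{1,0}(2/A)\,M_{0,0}(z)\big\},&\text{if }A\ge A^*.
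\end{cases}
\end{equation}
Here $M_{0,b}(2/A)>0$ by~\eqref{eq:series}. The candidate density is
\begin{equation}\label{eq:q}
q(x)\triangleq-T'(x)=\frac1x\,e^{-1/x}\,\widetilde w(2/x),
\qquad\text{where}\qquad
\widetilde w\triangleq z\big(w'-\tfrac12w\big).
\end{equation}
By~\eqref{eq:recurrence}, $\widetilde w$ is obtained from~\eqref{eq:w} by replacing $M_{0,b}(z)$ with $(b+1/2)M_{1,b}(z)$ and $W_{0,0}(z)$ with $-W_{1,0}(z)$.

\begin{lemma}\label{lem:candidate}
The function $q$ is a probability density on $[A,+\infty)$ with tail $T$, and $q(x)>0$ for $x>A$. The function $\varphi\triangleq q/\m$ satisfies
\begin{equation}\label{eq:system}
\varphi(A)=0,\qquad e^{-2/x}\varphi'(x)=\lambda\,T(x).
\end{equation}
Moreover, $\varphi$ is increasing, $\|\varphi\|_p<+\infty$ for $1\le p<2$, and $P_t\varphi=e^{-\lambda t}\varphi$.
\end{lemma}

\begin{proof}
We have $\widetilde w(2/A)=0$, by~\eqref{eq:root} if $A<A^*$ and by cancellation if $A\ge A^*$. We also have $T(A)=1$. This is evident if $A<A^*$. If $A\ge A^*$, it holds because~\eqref{eq:recurrence} turns the Wronskian in~\eqref{eq:wronskian} into $M_{1,0}W_{0,0}+2W_{1,0}M_{0,0}=2z/\sqrt\pi$. By~\eqref{eq:series} and~\eqref{eq:wronskian}, $T(x)=O(x^{-1/2}\log x)$ as $x\to+\infty$. Hence $T(x)=\int_x^{+\infty}q(y)\,dy$, and $q$ has integral $1$.

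Both $\widetilde w$ and $M_{1,b}$ are nontrivial solutions of~\eqref{eq:whittaker} with $\kappa=1$. If $\widetilde w$ had a zero in $(0,2/A)$ besides the one at $2/A$, then $M_{1,b}$ would have a zero in $(0,2/A)$, either by proportionality or by Sturm's separation theorem. This contradicts~\eqref{eq:Mpositive}. So $q$ has no zero in $(A,+\infty)$, and it is positive there because its integral is.

In the variable $z=2/x$ we have $\varphi=e^{z/2}(w'-w/2)$. By~\eqref{eq:whittaker} with $\kappa=0$,
\[
\frac{d\varphi}{dx}=-\frac{z^2}{2}\,e^{z/2}\Big(w''-\frac w4\Big)=\lambda\,e^{z/2}w=\lambda\,e^{2/x}\,T,
\]
which proves~\eqref{eq:system}. Thus $\varphi'$ is positive and bounded, and $\varphi(x)=O(x^{1/2}\log x)$. Since $\m(x)\le2/x^2$, it follows that $\|\varphi\|_p<+\infty$ for $p<2$. Differentiating~\eqref{eq:system} and using~\eqref{eq:generator} gives $(\Gen+\lambda)\varphi=0$, so $P_t\varphi=e^{-\lambda t}\varphi$ by~\eqref{eq:dynkin}.
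\end{proof}

The special functions play no further part in the proof. We shall measure all errors against
\[
Z(t)\triangleq\ip{1}{P_t1}.
\]
Let $D$ denote the right derivative with respect to $t>0$.

\begin{lemma}\label{lem:rate}
We have $Z(t)>0$, and $t^{-1}\log Z(t)\to-\lambda$ as $t\to+\infty$. For all bounded Borel $g$ and $h$, the derivative $D\ip{h}{P_tg}$ exists, and
\begin{equation}\label{eq:derivative}
(D+\lambda)\ip{h}{P_tg}=o(Z(t))\qquad\text{as }t\to+\infty.
\end{equation}
\end{lemma}

\begin{proof}
By symmetry and Lemma~\ref{lem:candidate}, $\ip{\varphi}{P_t1}=\ip{P_t\varphi}{1}=e^{-\lambda t}$. Both $\varphi$ and $P_t1$ are nondecreasing, so Chebyshev's integral inequality gives
\[
Z(t)=\ip{\varphi}{1}\ip{1}{P_t1}\le\ip{1}{1}\ip{\varphi}{P_t1}\le e^{-\lambda t}.
\]
For $r>2$ and $p=r/(r-1)<2$, H\"{o}lder's inequality and $0\le P_t1\le1$ give
\[
e^{-\lambda t}\le\|\varphi\|_p\,\|P_t1\|_r\le\|\varphi\|_p\,\ip{P_t1}{P_t1}^{1/r}=\|\varphi\|_p\,Z(2t)^{1/r}.
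\]
Since $r$ may be arbitrarily close to $2$, the assertions about $Z$ follow.

Now let $u$ be a Borel function lying between two positive constants, and put $Z_u(t)\triangleq\ip{u}{P_tu}$. Then $Z_u/Z$ also lies between two positive constants, so $t^{-1}\log Z_u(t)\to-\lambda$. By symmetry and the Cauchy--Schwarz inequality,
\[
Z_u(s+t)=\ip{P_su}{P_tu}\le\sqrt{Z_u(2s)\,Z_u(2t)}.
\]
Thus $\log Z_u$ is midpoint convex. Being bounded above, it is convex on $(0,+\infty)$. Its right derivative therefore exists, is nondecreasing, and has the same limit $-\lambda$ as $t^{-1}\log Z_u(t)$. In other words, $(D+\lambda)Z_u=o(Z_u)=o(Z)$.

If $g$ and $h$ both lie between positive constants, then~\eqref{eq:derivative} follows from $2\ip{h}{P_tg}=Z_{g+h}(t)-Z_g(t)-Z_h(t)$. Every bounded Borel function is a difference of two such functions, so bilinearity finishes the proof.
\end{proof}

Let $\mathscr{C}$ be the space of continuous functions on $[A,+\infty)$ that are constant for large $x$. For $f\in\mathscr{C}$ write $\bar f\triangleq\int_A^{+\infty}f(x)\,q(x)\,dx=\ip{f}{\varphi}$.

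\begin{lemma}\label{lem:ratio}
For all $f,h\in\mathscr{C}$, we have $\ip{h}{P_tf}/Z(t)\to\bar h\,\bar f$ as $t\to+\infty$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:half}
\ip{h}{P_tf}=\bar f\,\ip{h}{P_t1}+o(Z(t)).
\end{equation}
This is trivial for constant $f$, so we may assume that $f=0$ on $[R,+\infty)$ for some $R>A$. Let $v$ solve the linear equation $(\Gen+\lambda)v=f$ on $[A,+\infty)$ with $v(R)=v'(R)=0$. By uniqueness, $v=0$ on $[R,+\infty)$. From~\eqref{eq:generator}, \eqref{eq:system} and $T'=-q$ we get
\[
fq=\big(e^{-2/x}v'\varphi-\lambda\,T\,v\big)',
\qquad\text{whence}\qquad
\bar f=\lambda\,v(A).
\]
The function $g\triangleq v-v(A)$ is bounded, has a bounded derivative, vanishes at $A$, and solves the Poisson equation $(\Gen+\lambda)g=f-\bar f$. Pair~\eqref{eq:dynkin} with $h$ and differentiate from the right. This is legitimate because $s\mapsto\ip{h}{P_s(f-\bar f)}$ is right-continuous, by dominated convergence. The result is
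\[
\ip{h}{P_tf}-\bar f\,\ip{h}{P_t1}=(D+\lambda)\ip{h}{P_tg},
\]
and~\eqref{eq:half} follows from Lemma~\ref{lem:rate}.

By symmetry and~\eqref{eq:half} for the pair $(1,h)$ in place of $(h,f)$, we have $\ip{h}{P_t1}=\ip{1}{P_th}=\bar h\,Z(t)+o(Z(t))$. Substituting this into~\eqref{eq:half} proves the lemma.
\end{proof}

It remains to start the process from a point $x_0>A$. Let $f\in\mathscr{C}$ be nonnegative and nondecreasing, and let $0<\varepsilon<x_0-A$. Choose continuous functions $h_-,h_+\ge0$, supported in $[x_0-\varepsilon,x_0]$ and $[x_0,x_0+\varepsilon]$ respectively, with $\ip{h_\pm}{1}=1$. By monotonicity,
\[
\ip{h_-}{P_tf}\le P_tf(x_0)\le\ip{h_+}{P_tf}.
\]
Divide by $Z(t)$, let $t\to+\infty$ using Lemma~\ref{lem:ratio}, and then let $\varepsilon\to0$. Since $\bar h_\pm=\ip{h_\pm}{\varphi}\to\varphi(x_0)$, we obtain
\begin{equation}\label{eq:pointwise}
\lim_{t\to+\infty}\frac{P_tf(x_0)}{Z(t)}=\varphi(x_0)\,\bar f.
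\end{equation}
As $\varphi(x_0)>0$, we may divide by the case $f=1$ to get $\EV_{x_0}[f(X_t)\mid S_A>t]\to\bar f$. For $x>A$, the indicator of $(x,+\infty)$ lies between two such functions $f$ whose means $\bar f$ are arbitrarily close. Therefore
\[
\lim_{t\to+\infty}\Pr(X_t>x\mid S_A>t)=T(x),\qquad x>A.
\]
For $x\le A$ this conditional probability equals $1$. Hence the limit~\eqref{eq:QSD} exists, with $Q_A=1-T$ and $q_A=q$ on $[A,+\infty)$. Together with Lemma~\ref{lem:root} and formulae~\eqref{eq:w} and~\eqref{eq:q}, this proves the two theorems of~\cite{PMS}, which we now state. In both, $A^*$ is the unique positive solution of $M_{1,0}(2/A^*)=0$.

\begin{theorem}\label{thm:below}
Let $0<A<A^*$. Then~\eqref{eq:root} has exactly one solution $\lambda_A\in(0,1/8)$. Put $\xi\triangleq\sqrt{1-8\lambda_A}$. For every $x_0>A$ the limit~\eqref{eq:QSD} exists. Both $q_A$ and $Q_A$ vanish for $x<A$, and for $x\ge A$,
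\begin{align*}
q_A(x)&=\frac{\xi+1}{2x}\cdot\frac{e^{-1/x}\,M_{1,\xi/2}(2/x)}{e^{-1/A}\,M_{0,\xi/2}(2/A)},\\[1mm]
Q_A(x)&=1-\frac{e^{-1/x}\,M_{0,\xi/2}(2/x)}{e^{-1/A}\,M_{0,\xi/2}(2/A)}.
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:above}
Let $A\ge A^*$. Then~\eqref{eq:root} has no solution in $(0,1/8]$, apart from $\lambda=1/8$ when $A=A^*$. For every $x_0>A$ the limit~\eqref{eq:QSD} exists. Both $q_A$ and $Q_A$ vanish for $x<A$, and for $x\ge A$,
\begin{align*}
q_A(x)&=\frac{\sqrt\pi A}{4x}\,e^{1/A-1/x}\big\{W_{1,0}(2/A)\,M_{1,0}(2/x)-M_{1,0}(2/A)\,W_{1,0}(2/x)\big\},\\[1mm]
Q_A(x)&=1-\frac{\sqrt\pi A}{4}\,e^{1/A-1/x}\big\{M_{1,0}(2/A)\,W_{0,0}(2/x)+2\,W_{1,0}(2/A)\,M_{0,0}(2/x)\big\}.
\end{align*}
\end{theorem}

The proof also identifies $\lambda_A$ as the killing rate, since~\eqref{eq:pointwise} and Lemma~\ref{lem:rate} give $t^{-1}\log\Pr(S_A>t)\to-\lambda_A$ for every $x_0>A$. Moreover, $\ip{\varphi}{P_tf}=e^{-\lambda_At}\ip{\varphi}{f}$ for all bounded Borel $f$. So the process started from the density $q_A$ keeps that density when conditioned on survival.

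The exponent $p<2$ in Lemma~\ref{lem:candidate} cannot be replaced by $2$ when $A\ge A^*$. In that case~\eqref{eq:series} and~\eqref{eq:wronskian} show that $T(x)\ge c\,x^{-1/2}$ for some $c>0$ and all large $x$. By~\eqref{eq:system}, $\varphi$ then grows at least as fast as a multiple of $x^{1/2}$, and $\|\varphi\|_2=+\infty$. Thus the square-integrability condition used in~\cite{PMS} to select $\lambda$ is not met at $\lambda=1/8$, although the resulting formulae are correct.

We close with the one-parameter family of quasi-stationary densities noted at the end of~\cite{PMS}. Take any $\lambda\in(0,\lambda_A)$ and $b=\xi(\lambda)/2\in(0,1/2)$. Let $w$ be the solution of~\eqref{eq:whittaker} with $\kappa=0$ for which $T(x)=e^{-1/x}w(2/x)$ satisfies $T(A)=1$ and $T'(A)=0$. The exponents of~\eqref{eq:whittaker} at the origin are $1/2\pm b>0$, so $T(+\infty)=0$. Since~\eqref{eq:Mpositive} still holds, the proof of Lemma~\ref{lem:candidate} shows that $q=-T'$ is a probability density and that $P_t\varphi=e^{-\lambda t}\varphi$. By symmetry, this density too is preserved under conditioning on survival. The one conclusion of Lemma~\ref{lem:candidate} that is lost is the finiteness of $\|\varphi\|_p$ for all $p<2$, and this is the property that singles out the limit~\eqref{eq:QSD} within the family.

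\end{document}
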